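\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Pe}{\mathsf{P}_{e,t}}

\title{Exact Error Asymptotics for Information Cascades\\ Under a Mismatched Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players guess a binary state one after another. Player $t$ announces her private signal with probability $p_t$. Otherwise she makes the Bayesian guess, computed as if the revealing probabilities were $q_t$. For $p_t=c/t$ and $q_t=\rho p_t$, Huleihel and Shayevitz showed that the error probability is $t^{-\mathsf E+o(1)}$, with $\mathsf E>0$ exactly when $\rho_0<\rho<\rho_1$, and they asked for the factor in front of $t^{-\mathsf E}$. We find the asymptotics of the error up to a factor $1+o(1)$, for every $\rho>0$ and every square-summable sequence $p_t$ with divergent sum. There are five regimes. Between the thresholds, the Bayesian error for $p_t=c/t$ carries the factor $(\log t)^{-3/2}$ times a positive periodic function of $\log t$. At both thresholds the players still learn, with error asymptotic to a multiple of $(\log t)^{-1/2}$. Beyond them the error has a positive limit. For $\rho\le\rho_0$ the constants are explicit. We deduce a series test that decides which error profiles of order $1/t$ are achievable. Without mismatch, it sharpens the optimal rate $\kappa/t$ of Peres, R\'acz, Sly and Stuhl to $\frac{\kappa}{t}\big(1-\frac{1+o(1)}{2\log t}\big)$. Finally, we show that the exponent formula is false if $q_t=\rho p_t$ is assumed only on average.
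\end{abstract}

\section{Introduction}

A customer choosing between two products, or a doctor choosing between two treatments, usually sees what others chose but not why. Once enough of them agree, copying them is the best thing to do, and from then on the choices carry no new evidence. This is an \emph{information cascade} \cite{Ban,BHW}.

The standard illustration is an urn holding two marbles of one color and one of another. Each player in turn looks privately at a random marble, returns it, and guesses the majority color aloud. Two equal guesses at the start outweigh the draw of the third player, who therefore repeats them, as does everyone after her. Two unlucky draws can thus mislead the entire population.

A few \emph{revealers}, who simply announce their draws, can repair this. They also make mistakes, so they should be rare. Peres, R\'acz, Sly and Stuhl \cite{PRSS} proved that the best trade-off lets player $t$ reveal with probability of order $1/t$, and that the error probability is then about $\kappa/t$ for an explicit $\kappa$. Huleihel and Shayevitz \cite{HS} let the players misjudge the revealing probabilities by a factor $\rho$. They computed the polynomial decay exponent $\mathsf E$ of the error and found that it vanishes outside an interval $(\rho_0,\rho_1)$.

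An exponent leaves basic questions unanswered. When it is zero, it does not tell us whether the players learn. When it is positive, it gives the error only up to a factor $t^{o(1)}$. Evaluating the limit of $t^{\mathsf E}$ times the error probability is posed as an open problem in \cite[Sec.~2]{HS}.

\medskip\noindent\textbf{Main Contributions.}
Theorem~\ref{thm:main} replaces the exponent by an asymptotic equivalent, for all $\rho>0$ and for revealing probabilities that need not be monotone or of order $1/t$. It shows that learning occurs precisely on the \emph{closed} interval $[\rho_0,\rho_1]$, and it answers the question above (Corollary~\ref{cor}). Theorem~\ref{thm:test} characterizes the achievable error profiles of order $1/t$. Its matched case strengthens the main theorem of \cite{PRSS}. Theorem~\ref{thm:osc} shows that our hypothesis on the mismatch cannot be relaxed from convergence to boundedness. It also shows that the averaged hypothesis under which \cite[Theorem~3]{HS} is stated is too weak for its conclusion.

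\medskip\noindent\textbf{Related work.}
The closest papers are \cite{PRSS,HS}, and we know of no sharper estimates for this model. The thresholds and the exponent are due to \cite{HS}. Our Lemma~\ref{lem:contract} refines the two-exponent supermartingale introduced in \cite{PRSS} and adapted in \cite{HS}. For a constant share of uninformed players, Bohren \cite{Boh} had earlier shown that misjudging the share in one direction entrenches wrong herds, while misjudging it in the other keeps beliefs from settling; see also \cite{BH}. Learning speeds in different models, with unbounded signals or repeated actions, are studied in \cite{HMT,Liu}.

Several of our tools are classical. A factor $n^{-3/2}$ is familiar for walks that survive against their drift \cite{Igl}, and the three-block proof of Lemma~\ref{lem:upper} is standard (see, e.g., \cite{DW}). Survival asymptotics like Lemma~\ref{lem:local}(i) are developed for general independent increments in \cite{DSW}. The dominance of one long excursion is modeled on defective renewal theory \cite{CNW}, and our compactness argument for $\rho\le\rho_0$ follows Feller's proof of the renewal theorem \cite[Ch.~XI]{Fel}. These renewal results do not apply directly here, because the public belief is inhomogeneous in time and does not regenerate exactly.

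\section{Problem Setup}

Fix $\gamma>1$ and put $a=\gamma/(1+\gamma)$ and $b=1/(1+\gamma)$. The state $\theta$ is uniform on $\{1,2\}$. Given $\theta$, the signals $X_1,X_2,\dots$ are independent, and each equals $\theta$ with probability $a$ and $3-\theta$ with probability $b$. Let $\cP=\{p_t\}$ and $\cQ=\{q_t\}$ be sequences in $[0,1]$, with $q_t>0$ whenever $p_t>0$.

Independently of everything else, player $t$ is a revealer with probability $p_t$, and then announces $Z_t=X_t$. Otherwise she announces $\mathsf{MAP}_{\cQ}(Z_1^{t-1},X_t)$. This is the more probable state given her observations in the model whose revealing probabilities are $\cQ$, with ties broken in favor of $X_t$. Let $\M_t$ be the true probability that this estimate is wrong. The error probability of player $t$ is
\begin{equation}\label{eq:split}
\Pe(\cP,\cQ)=\pr(Z_t\ne\theta)=bp_t+(1-p_t)\M_t,
\end{equation}
and the learning rate is $\mathsf E(\cP,\cQ)=\liminf_t(-\log\Pe)/\log t$. We write $S_t=\|\cP_t\|=\sum_{i\le t}p_i$ and $\|\cQ_t\|=\sum_{i\le t}q_i$. For a mismatch factor $\rho>0$, define
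\[
\rho_0=\frac{\log\gamma}{\gamma-1},\qquad \rho_1=\gamma\rho_0,\qquad
v=\frac{(a-b)\rho}{\log\gamma},\qquad
I_\lambda=\lambda-v+v\log\frac v\lambda\quad(\lambda\in\{a,b\}).
\]
The thresholds $\rho_0$ and $\rho_1$ correspond to $v=b$ and $v=a$. Set $I=I(\rho)=I_a\wedge I_b$ for $\rho_0<\rho<\rho_1$, and $I=0$ otherwise. Since $I_a-I_b=(a-b)(1-\rho)$, the function $I$ has its unique maximum at $\rho=1$. Let $\kappa=b/I(1)$. The known results read as follows.

\begin{theorem}[{\cite[Theorem 1.1]{PRSS}, \cite[Theorems 3 and 5]{HS}}]\label{thm:old}
We have $\inf_{\cP}\limsup_t t\,\Pe(\cP,\cP)=\kappa$. If $p_t=(c/t)\wedge1$ and $q_t=(\rho p_t)\wedge1$, then $\mathsf E(\cP,\cQ)=1\wedge cI(\rho)$.
\end{theorem}

The main theorem of \cite{HS} is the case $c=\kappa/b$, for which we write $\cP=\cP^\star$. We work under the assumption
\begin{equation}\label{A}
S_t\to\infty,\qquad \sum_t(p_t^2+q_t^2)<\infty,\qquad
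\|\cQ_t\|-\rho\|\cP_t\|\ \text{ has a finite limit}.\tag{A}
\end{equation}
It holds for $q_t=(\rho p_t)\wedge1$ whenever $\cP$ is square-summable but not summable.

\section{Main Results}

We first define the constants for $\rho\le\rho_0$. For $\lambda\in\{a,b\}$, let $\eta_\lambda\ge0$ be the unique number for which
\begin{equation}\label{eq:beta}
\beta_\lambda(x)=(\lambda/v)e^{-\eta_\lambda x}
\end{equation}
is a probability density on $[0,1]$. Let $s_\lambda=\int_0^1(1-x)\beta_\lambda(x)\,dx$. This equals $(\lambda-v)/(v\eta_\lambda)$, except that $\eta_b=0$ and $s_b=1/2$ at $\rho=\rho_0$. With $k=(\log\gamma)/\rho$, put
\begin{equation}\label{eq:const}
A=\gamma^{-3}\,\frac{\eta_a-k}{\eta_b+k},\qquad
B=\frac{s_b-As_a}{\gamma^3-1},\qquad
m_a=B+\frac A{\eta_a},\qquad m_b=\gamma^3B+\frac1{\eta_b}.
\end{equation}

\begin{theorem}[Exact asymptotics]\label{thm:main}
Assume \eqref{A}. As $t\to\infty$, the following hold.
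\begin{itemize}
\item If $\rho<\rho_0$, then $\M_t\to m_a/(m_a+m_b)>0$.
\item If $\rho=\rho_0$, then $m_a>0$ and
\[
\M_t\sim m_a\sqrt{\frac{2}{\pi bS_t}}.
\]
\item If $\rho_0<\rho<\rho_1$, there is a continuous $1$-periodic function $\Phi>0$ such that
\[
\M_t\sim\Phi(vS_t)\,S_t^{-3/2}e^{-IS_t}.
\]
\item If $\rho=\rho_1$, then $\M_t\sim C_1S_t^{-1/2}$ for some $C_1\in(0,\infty)$.
\item If $\rho>\rho_1$, then $\M_t\to C_2$, where $C_2>0$ is the probability that some wrong cascade lasts forever.
\end{itemize}
\end{theorem}

The constants in the first two cases depend only on $\gamma$ and $\rho$. The quantities $\Phi,C_1,C_2$ may depend on the whole sequences, and we do not obtain closed forms for them. By \eqref{eq:split}, the error tends to zero if and only if $\rho_0\le\rho\le\rho_1$. For $p_t=(c/t)\wedge 1$ the difference $S_t-c\log t$ converges, which gives the next statement.

\begin{corollary}\label{cor}
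Let $p_t=(c/t)\wedge1$ and $q_t=(\rho p_t)\wedge1$. For $\rho_0<\rho<\rho_1$,
\[
\Pe=\frac{bc}{t}+\frac{\Phi_*(vc\log t)+o(1)}{t^{cI}(\log t)^{3/2}},
\]
where $\Phi_*$ is continuous, positive and $1$-periodic. For $\cP=\cP^\star$,
\[
\lim_{t\to\infty}t^{\mathsf E(\cP^\star,\cQ)}\,\Pe=
\begin{cases}
m_a/(m_a+m_b),&\rho<\rho_0,\\
0,&\rho\in[\rho_0,\rho_1],\ \rho\neq1,\\
\kappa,&\rho=1,\\
C_2,&\rho>\rho_1.
\end{cases}
\]
In particular, $\cP^\star$ attains the infimum in Theorem~\ref{thm:old}.
\end{corollary}

Here is the picture behind these results. Measure time by the \emph{clock} $S_t$. The strength of a cascade grows at speed $v$ and drops by one at each dissent. Dissents arrive at rate $b$ in a correct cascade and at rate $a$ in a wrong one. When $b<v<a$, a late error is caused by a single atypical cascade that fills almost the whole clock interval. Its strength must stay positive and end near zero, which produces the power $-3/2$. At $v=a$, wrong cascades have no drift and survive with probability of order $S_t^{-1/2}$. At $v=b$, correct cascades have no drift, and $S_t^{-1/2}$ is the order of the probability that one has collapsed recently.

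The factor $S_t^{-3/2}$ leaves room to use fewer revealers than $\cP^\star$ does. The next theorem says exactly how much.

\begin{theorem}[Achievable error profiles]\label{thm:test}
Fix $\rho\in(\rho_0,\rho_1)$ and a sequence $\varepsilon_t=\Theta(1/t)$. There is a sequence $\cP$ such that, with $q_t=(\rho p_t)\wedge1$, we have $\Pe(\cP,\cQ)\le\varepsilon_t$ for all large $t$, if and only if
\[
\sum_{t\ge2}(\log t)^{-3/2}\exp\Big(-\frac{I(\rho)}b\sum_{i\le t}\varepsilon_i\Big)<\infty .
\]
\end{theorem}

For example, in the matched model the profile
\[
\frac\kappa t\Big(1-\frac1{2\log t}+\frac{s}{\log t\,\log\log t}\Big)
\]
is achievable if and only if $s>1$.

We turn to the last condition in \eqref{A}. The exponent formula is stated in \cite{HS} under the hypothesis $\limsup_t\|\cQ_t\|/\|\cP_t\|=\rho$. Its proof, however, uses $\sum q_i=\rho\sum p_i$ over random sets of players, that is, termwise proportionality. The averaged hypothesis does not suffice, even in a much stronger form.

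\begin{theorem}[Oscillating mismatch]\label{thm:osc}
Let $p_t=(c/t)\wedge1$, $\rho\in(\rho_0,\rho_1)$ and $\varepsilon>0$. There is a sequence $q_t=\Theta(1/t)$ for which $\|\cQ_t\|-\rho\|\cP_t\|$ is bounded and $\mathsf E(\cP,\cQ)<\varepsilon$.
\end{theorem}

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}

By symmetry we condition on $\theta=1$. In this subsection, $C$ and $c$ denote positive constants that may depend on $\gamma,\rho,\cP,\cQ$ and may change from line to line.

Let $Y_t$ be the logarithm to base $\gamma$ of the likelihood ratio of $Z_1^t$, for state $1$ against state $2$, computed with $\cQ$. Put $d_t=\log_\gamma\frac{1-bq_t}{1-aq_t}\in[0,1]$. A signal changes this log-likelihood ratio by $\pm1$, so a Bayesian player follows her signal when $|Y_{t-1}|\le1$ and ignores it otherwise. As in \cite{PRSS,HS}, $Y$ is therefore a Markov chain with $Y_0=0$ and these transitions.
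\begin{itemize}
\item If $|Y_{t-1}|\le1$ (a \emph{neutral} state), the increment is $+1$ with probability $a$, and $-1$ otherwise.
\item If $Y_{t-1}>1$ (a correct cascade, or \emph{type} $b$), it is $-1$ with probability $bp_t$, and $d_t$ otherwise.
\item If $Y_{t-1}<-1$ (a wrong cascade, or \emph{type} $a$), it is $+1$ with probability $ap_t$, and $-d_t$ otherwise.
\end{itemize}
We write $\pr_{u,y}$ for the chain started from $Y_u=y$. Let $\chi(y)$ equal $1$, $b$, $0$ for $y<-1$, $|y|\le1$, $y>1$, respectively. Then $\M_{t+1}=\E\chi(Y_t)$. Since $p_t\to0$, it suffices to prove the theorem for $\E\chi(Y_t)$.

We have $d_t=(v/\rho)q_t+O(q_t^2)$. Hence \eqref{A} implies that $\sum_i(d_i-vp_i)$ converges and that
\begin{equation}\label{eq:eps}
\epsilon_u:=\sup_{t\ge u}\Big|\sum_{u<i\le t}(d_i-vp_i)\Big|+\Big(\sum_{i>u}(p_i^2+d_i^2)\Big)^{1/2}\longrightarrow0 .
\end{equation}

\subsubsection{A Single Cascade}

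In a cascade of type $\lambda$, the \emph{height} $|Y_t|-1$ evolves as
\[
H_t=h+\sum_{u<i\le t}\xi_i\qquad\text{until}\qquad\tau=\inf\{t>u:H_t\le0\}.
\]
Here $h>0$, and the $\xi_i$ are independent, equal to $-1$ with probability $\lambda p_i$ and to $d_i$ otherwise. Denote this law by $\pr^\lambda_{u,h}$. For fixed $z>0$,
\[
\log\E z^{\xi_i}=\lambda p_i(1/z-1)+d_i\log z+O(p_i^2+d_i^2).
\]
So there is a convergent sequence $e_t=e_t(\lambda,z)$ with
\begin{equation}\label{eq:mgf}
\prod_{u<i\le t}\E z^{\xi_i}=e^{-J_\lambda(z)(S_t-S_u)+e_t-e_u},\qquad J_\lambda(z)=\lambda(1-1/z)-v\log z .
\end{equation}
Note that $J_\lambda(\lambda/v)=I_\lambda$. Let $\tilde\pr_{u,h}$ be the law obtained by tilting each increment by $(\lambda/v)^{\xi_i}$. Then
\begin{equation}\label{eq:tilt}
\E^\lambda_{u,h}[f(H_t);\tau>t]=e^{-I_\lambda(S_t-S_u)+e_t-e_u}\,
\tilde\E_{u,h}\big[(v/\lambda)^{H_t-h}f(H_t);\tau>t\big].
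\end{equation}
The tilted jump probabilities $\pi_i=vp_i+O(p_i^2+d_i^2)$ are bounded away from $1$. By \eqref{eq:eps}, the sum of the tilted increments over any interval of clock length $r$ has mean $O(1)$ and variance $vr+O(1)$.

We shall use an elementary bound. If $L$ is a centered walk with independent increments bounded by $2$ and final variance $s^2$, then for $x\geq 0$,
\begin{equation}\label{eq:surv}
\pr(\min L\ge-x)\le C(1+x)/(1+s).
\end{equation}
To see this, assume $s>1+x$ and stop $x+L$ when it leaves $[0,s]$, or at the final time. The stopped value lies in $[-2,s+2]$ and has mean $x$. It thus exceeds $s$ with probability at most $(x+2)/s$, and its second moment is at most $C(1+x)s$. This second moment bounds the expected accumulated variance, which is at least $s^2$ times the probability of no exit. The same proof applies to a compensated Poisson process.

\begin{lemma}\label{lem:upper}
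For $h>0$, $n\ge0$ and $t\ge u$, with $r=S_t-S_u$,
\[
\tilde\pr_{u,h}(\tau>t)\le\frac{C(1+h)}{(1+r)^{1/2}},\qquad
\tilde\pr_{u,h}(\tau>t,\ H_t\in[n,n+1])\le\frac{C(1+h)(1+n)}{(1+r)^{3/2}}.
\]
\end{lemma}

\begin{proof}
The first bound is \eqref{eq:surv} after centering. For the second, cut $(u,t]$ into three blocks of clock length $r/3+O(1)$. The partial sums of the first block must exceed $-h$, and the reversed partial sums of the last block must stay below $n+1$. These events are independent, and \eqref{eq:surv} bounds each. Given the outer blocks, the sum of the middle block must lie in a prescribed unit interval. By the Berry--Esseen inequality, this has probability at most $C(1+r)^{-1/2}$.
\end{proof}

Consequently, uniformly in $u$ and in bounded $h$,
\begin{align}
\pr^\lambda_{u,h}(\tau>t,\ H_t\in[n,n+1])&\le C(1+n)(v/\lambda)^n(1+r)^{-3/2}e^{-I_\lambda r},\label{eq:alive}\\
\pr^\lambda_{u,h}(S_\tau-S_u\in[j,j+1])&\le C(1+j)^{-3/2}e^{-I_\lambda j}.\label{eq:end}
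\end{align}
The first line uses \eqref{eq:tilt}. The second follows by summing $\pr(\tau=i)=\lambda p_i\,\pr(\tau>i-1,\,H_{i-1}\le1)$. Also, $\tau<\infty$ almost surely when $v\le\lambda$, by \eqref{eq:tilt} and the first bound of the lemma.

To obtain exact asymptotics we compare $H$ with $G_s=h+s-N_s$, where $N$ is a Poisson process of rate one. Let $\cA_r=\{G_s>0\text{ for }0<s\le r\}$.

\begin{lemma}\label{lem:poisson}
There is a function $V$ on $[0,\infty)$ with $V(h)=\Theta(1+h)$ and $V(h)\le V(h+x)\le e^xV(h)$ for $x\ge0$, such that as $r\to\infty$,
\[
\sqrt{2\pi r}\;\pr_h(\cA_r)=V(h)+o(1),\qquad
\sqrt{2\pi r^3}\;\pr_h(\cA_r,\,G_r=y)=V(h)y+o(1).
\]
The errors are uniform over bounded $h$ and bounded positive $y\in h+r+\Z$.
\end{lemma}

\begin{proof}
The ballot theorem of Tak\'acs \cite{Tak} states that $\pr_0(\cA_r\mid N_r)=(1-N_r/r)^+$. With the central limit theorem and Stirling's formula, it gives both limits for $h=0$, with $V(0)=1$.

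Let $P_r(h)$ denote either probability, and put $n=\lfloor h\rfloor+1$ and $s=n-h$. Since $\cA_s=\{N_s\le n-1\}$,
\[
P_r(h)=\sum_{j=0}^{n-1}e^{-s}\frac{s^j}{j!}\,P_{r-s}(n-j).
\]
For $h=n-1$ this expresses $P_{r-1}(n)$ through smaller integer starting points. Induction gives both limits for integer $h$, with the same $V$, and the identity then extends them to all $h$.

We have $\pr_h(\cA_r)\le\pr_{h+x}(\cA_r)\le e^x\pr_h(\cA_{r+x})$, where the second inequality comes from forbidding jumps in $[0,x]$. This gives the comparison for $V$. The bound $V(h)\le C(1+h)$ follows from \eqref{eq:surv}. Finally, for large $r$, optional stopping shows that $G$ reaches $2\sqrt r$ before $(-\infty,0]$ with probability at least $h/(2\sqrt r)$. By Kolmogorov's inequality it then survives for time $r$ with probability at least $3/4$. Thus $V(h)\ge\max(1,ch)$.
\end{proof}

Let $\cC_{1/2}$ be the space of convergent sequences. Let $\cC_{3/2}$ be the space of sequences $\Phi(vS_t)+o(1)$ with $\Phi$ continuous and $1$-periodic. Distances between sequences are measured in the seminorm $\limsup_t|x_t|$. Since $S_t\to\infty$ and $p_t\to0$, we have $\limsup_t|\Phi(vS_t)|=\|\Phi\|_\infty$. By completeness, a sequence at distance zero from either space belongs to it.

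\begin{lemma}\label{lem:local}
Fix $u\ge0$ and $h>0$.
\begin{itemize}
\item[(i)] The sequence $S_t^{1/2}\,\tilde\pr_{u,h}(\tau>t)$ has a finite positive limit.
\item[(ii)] If $f:[0,\infty)\to(0,\infty)$ is continuous and decays at least exponentially, then $S_t^{3/2}\,\tilde\E_{u,h}[f(H_t);\tau>t]$ lies in $\cC_{3/2}$ and has a positive lower limit.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), set $\alpha=1/2$, $f\equiv1$, $K=\infty$ and $\Psi\equiv(2\pi v)^{-1/2}$. For (ii), set $\alpha=3/2$. By Lemma~\ref{lem:upper} and approximation from below, it suffices to treat a Lipschitz $f\ge0$ that is positive on $[1,2]$ and vanishes beyond some $K<\infty$. In this case put
\[
\Psi(x)=(2\pi v^3)^{-1/2}\sum_{y\in x+\Z,\ y>0}yf(y).
\]
In both cases $\Psi$ is Lipschitz, positive and $1$-periodic.

Suppose first that $u$ is large and $h\ge1$. Let $\ell_i=-\log(1-\pi_i)$ and $R_t=\sum_{u<i\le t}\ell_i$, so that $R_t-vS_t$ converges. Put $n_i=N_{R_i}-N_{R_{i-1}}$, and realize $\tilde\pr_{u,h}$ by setting $\xi_i=-1$ exactly when $n_i\ge1$. Define
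\[
\Delta=\sum_{u<i\le t}\big(d_in_i+n_i(n_i-1)\big).
\]
Then $|H_i-G_{R_i}|\le\Delta+C\epsilon_u$ for $u\le i\le t$. Moreover, $G_s\ge G_{R_i}-C\epsilon_u$ for $s\in[R_{i-1},R_i]$. With $\delta=2\sqrt{\epsilon_u}$, on the event $\{\Delta\le\sqrt{\epsilon_u}\}$ we therefore have
\begin{equation}\label{eq:sandwich}
|H_t-G_{R_t}|\le\delta,\qquad
\Big\{\inf_{[0,R_t]}G>\delta\Big\}\subset\{\tau>t\}\subset\Big\{\inf_{[0,R_t]}G>-\delta\Big\}.
\end{equation}

We must bound the exceptional event on the scale $S_t^{-\alpha}$. Let $E(x)$ be either $\{\tau>t,\,H_t\le x\}$ or $\{\cA_{R_t},\,G_{R_t}\le x\}$. Deleting one Poisson point, or two points of the same interval, maps $E(x)$ into $E(x+2)$. By the Mecke formula \cite[Ch.~4]{LP}, $\E[n_i;E(x)]$ is $\ell_i$ times the probability of $E(x)$ after a uniform point is added to the $i$th interval. Likewise, $\E[n_i(n_i-1);E(x)]$ is $\ell_i^2$ times this probability with two added points. Hence
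\[
\E[\Delta;E(x)]\le\sum_{i>u}(d_i\ell_i+\ell_i^2)\,\pr(E(x+2))\le C\epsilon_u\pr(E(x+2)).
\]
Markov's inequality and Lemmas~\ref{lem:upper} and~\ref{lem:poisson} now give
\[
\limsup_t S_t^\alpha\,\pr\big(\Delta>\sqrt{\epsilon_u},\ E(K+1)\big)\le C(1+h)\sqrt{\epsilon_u}.
\]
Off this event, replacing $f(H_t)$ by $f(G_{R_t}\pm\delta)$ in \eqref{eq:sandwich} costs at most $C\delta\,\tilde\pr_{u,h}(\tau>t,H_t\le K+1)$. Apply Lemma~\ref{lem:poisson} from the starting points $h\pm\delta$, and use $|V(h\pm\delta)-V(h)|\le C\delta(1+h)$. We obtain
\begin{equation}\label{eq:approx}
\limsup_t\big|S_t^\alpha\,\tilde\E_{u,h}[f(H_t);\tau>t]-V(h)\Psi(h+R_t)\big|\le C(1+h)\sqrt{\epsilon_u},
\end{equation}
where $C$ does not depend on $u$ or $h$.

For arbitrary $(u,h)$, condition on the finitely many possible states at a large time $u'$. Use \eqref{eq:approx} if $H_{u'}\ge1$, and Lemma~\ref{lem:upper} otherwise. The distance of our sequence from $\cC_\alpha$ is then at most
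\[
C\sqrt{\epsilon_{u'}}\;\tilde\E_{u,h}[1+H_{u'};\tau>u']+C\,\tilde\pr_{u,h}(\tau>u').
\]
By optional stopping the expectation is at most $h+C$, so the bound tends to zero as $u'\to\infty$. For positivity, note that the main term in \eqref{eq:approx} dominates the error at all large starting times, uniformly in $h\ge1$. The event $\{\tau>u',\,H_{u'}\ge1\}$ has positive probability for large $u'$, which finishes the proof.
\end{proof}

\subsubsection{The Limit Process}

Define a process $W$ on $\{|y|\ge1\}$ as follows. It moves away from the origin at speed $v$. It jumps one unit toward the origin, at rate $b$ on the positive side and at rate $a$ on the negative side. If it lands in $[-1,1]$, it instantly performs neutral steps until it leaves that interval.

Call $t$ an \emph{upcrossing} if $Y_{t-1}\le3<Y_t$, and let $\sigma$ be the first upcrossing after the starting time. Let $\sigma_W$ be the first positive time at which $W=3$.

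\begin{lemma}\label{lem:limit}
Let $u_n\to\infty$, $|y_n|>1$ and $y_n\to y$. The chains with laws $\pr_{u_n,y_n}$ can be coupled with $W$, started from $y$, so that $Y_{t_n}\to W_r$ almost surely whenever $t_n\ge u_n$ and $S_{t_n}-S_{u_n}\to r<\infty$. If $y_n>3=y$, then also $S_\sigma-S_{u_n}\to\sigma_W$ almost surely.
\end{lemma}

\begin{proof}
Take a rate-one Poisson process whose points carry independent signals. Assign to the players $i>u_n$ consecutive intervals of lengths $-\log(1-p_i)$. In a cascade, a player reveals if her interval contains a point, and she uses the signal of the first such point. Neutral steps use a separate sequence of signals. Construct $W$ from the same data.

By \eqref{eq:eps}, the interval endpoints are within $o(1)$ of $S_i-S_{u_n}$, and sums of the $d_i$ are within $o(1)$ of $v$ times the elapsed clock. Almost surely, a bounded interval contains finitely many points, $W$ is not an integer at any of them, and each neutral passage has finitely many steps. Such a passage takes clock time $o(1)$. By induction over the points, for large $n$ the chain makes the same jumps as $W$, from positions that differ by $o(1)$. Between jumps both move monotonically outward, and neutral steps cannot cross $3$. Both claims follow.
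\end{proof}

\subsubsection{The Case $\rho>\rho_0$}

Let $T$ be the first neutral time strictly after the starting time $u$. The next lemma shows that repeated returns are costly even after we compensate for the exponential rate $I$.

\begin{lemma}\label{lem:contract}
Let $v>b$. There are a continuous $w>0$, a number $\vartheta<1$ and a time $u_1\ge2$ such that
\[
\E_{u,y}\big[e^{I(S_T-S_u)}w(Y_T);T<\infty\big]\le\vartheta w(y)\qquad(u\ge u_1,\ |y|\le1).
\]
\end{lemma}

\begin{proof}
If $J_\lambda(z)\ge I$, then \eqref{eq:mgf} and optional stopping of $z^{H_t}/\prod_i\E z^{\xi_i}$ give
\begin{equation}\label{eq:stop}
\E^\lambda_{u,h}\big[e^{I(S_\tau-S_u)}z^{H_\tau};\tau<\infty\big]\le(1+o(1))z^h\qquad(u\to\infty),
\end{equation}
uniformly in $h$. For $1<x<\gamma$, the number $\vartheta_0=a/x+bx$ is less than $1$, and it is unchanged when $x$ is replaced by $\gamma/x$.

Suppose $v<a$. Take $x=v/b$, $z=\min(x,\gamma/x)$ and $w(y)=\min(x^{-y},z^{-y})$. Then
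\begin{equation}\label{eq:neutral}
aw(y+1)+bw(y-1)\le\vartheta_0w(y).
\end{equation}
We have $w(y)=x^{-y}$ for $y\ge0$, and $J_b(1/x)=I_b\ge I$. We have $w(y)=z^{|y|}$ for $y\le0$, and we claim that $J_a(z)\ge I$. If $z=\gamma/x=a/v$, then $J_a(z)=I_a$. Otherwise $z=x\le\gamma/x$, and
\[
J_a(x)-I_b=b\big[(\gamma/x+1)(x-1)-2x\log x\big]\ge b\big[x^2-1-2x\log x\big]\ge0 .
\]
A cascade ends on its own side of the origin. So by \eqref{eq:stop}, a whole cascade multiplies the expectation of $e^{IS_t}w(Y_t)$ by at most $1+o(1)$. Between $u$ and $T$ there is one neutral step, followed by at most one cascade. Thus \eqref{eq:neutral} proves the lemma with any $\vartheta\in(\vartheta_0,1)$.

If $v\ge a$, then $I=0$, and we take $x=\sqrt\gamma$ and $w(y)=x^{-y}$. Again \eqref{eq:neutral} holds, and $J_b(1/x)\ge b(1-x+x\log x)\ge0$. A wrong cascade ends above its starting point, so it only decreases $w$. We conclude as before.
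\end{proof}

\paragraph{The regime $\rho>\rho_1$.}
Iterating Lemma~\ref{lem:contract} shows that there are almost surely finitely many neutral times. Hence $\chi(Y_t)$ is eventually the indicator that a wrong cascade lasts forever, and $\E\chi(Y_t)\to C_2$. Since $J_a(1)=0$ and $J_a'(1)=a-v<0$, some $z<1$ has $J_a(z)\ge0$. Then \eqref{eq:stop} gives $\pr^a_{u,h}(\tau<\infty)\le2z^h$ for large $u$. A long initial run of wrong signals makes $h$ arbitrarily large, so $C_2>0$.

\paragraph{The regimes $\rho_0<\rho\le\rho_1$: upper bound.}
Put $\alpha=3/2$ if $v<a$, and $\alpha=1/2$ if $v=a$. For $u\le t$ and $r=S_t-S_u$, define
\[
g_t(u,y)=e^{Ir}\,\E_{u,y}\chi(Y_t),\qquad g^0_t(u,y)=e^{Ir}\,\E_{u,y}[\chi(Y_t);T>t].
\]
The Markov property gives
\begin{equation}\label{eq:renew}
g_t(u,y)=g_t^0(u,y)+\E_{u,y}\big[e^{I(S_T-S_u)}g_t(T,Y_T);T\le t\big].
\end{equation}
Uniformly in $u$ and in bounded $y$,
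\begin{equation}\label{eq:kernel}
g^0_t(u,y)\le C(1+r)^{-\alpha},\qquad
\E_{u,y}\big[e^{I(S_T-S_u)};S_T-S_u\in[j,j+1]\big]\le C(1+j)^{-3/2}.
\end{equation}
The first bound is the sum of \eqref{eq:alive} over $n$, with $\lambda=a$, when $v<a$. It is Lemma~\ref{lem:upper} when $v=a$. The second bound follows from \eqref{eq:end}.

We claim that, for suitable constants $L\ge2$ and $D$,
\begin{equation}\label{eq:apriori}
g_t(u,y)\le Dw(y)(L+r)^{-\alpha}\qquad(u_1\le u\le t,\ |y|\le1).
\end{equation}
Fix $\zeta\in(0,1)$ with $\vartheta_1=\vartheta(1-\zeta)^{-\alpha}<1$, and use backward induction on $u$ in \eqref{eq:renew}. By Lemma~\ref{lem:contract}, returns with $S_T-S_u\le\zeta(L+r)$ contribute at most $\vartheta_1Dw(y)(L+r)^{-\alpha}$. By \eqref{eq:kernel}, the other returns contribute at most
\[
CD(L+r)^{-3/2}\sum_{0\le j\le r}(L+j)^{-\alpha}\le CDL^{-1/2}(L+r)^{-\alpha}.
\]
Finally, $g_t^0\le CL^\alpha(L+r)^{-\alpha}$. Choosing first $L$ and then $D$ large closes the induction.

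\paragraph{The regimes $\rho_0<\rho\le\rho_1$: asymptotics.}
For $u\ge u_1$, let $\delta(u,y)$ be the distance of the sequence $(S_t^\alpha g_t(u,y))_t$ from $\cC_\alpha$. By \eqref{eq:apriori}, $\delta(u,y)\le Dw(y)$ for neutral $y$. Fix any $y$ and $M\ge2$, and let $t'$ be the first index with $S_{t'}\ge S_t-M$. For large $t$, split $S_t^\alpha g_t(u,y)$ into three parts according to $T$.

\emph{Early returns: $S_T\le S_u+M$.} There are finitely many possible pairs $(T,Y_T)$. So this part has distance at most $\E_{u,y}[e^{I(S_T-S_u)}\delta(T,Y_T);T<\infty]$ from $\cC_\alpha$.

\emph{Intermediate returns: $S_T>S_u+M$ and $T\le t'$.} By \eqref{eq:kernel} and \eqref{eq:apriori}, this part is at most
\[
CS_t^\alpha\sum_{M-1\le j\le r-M+1}(1+j)^{-3/2}(1+r-j)^{-\alpha}\le CM^{-1/2}+o(1).
\]

\emph{Late or no return: $T>t'$.} We show that this part lies in $\cC_\alpha$. After conditioning on one step, we may assume that $y$ is in a cascade, of some type $\lambda$. If $v=a$, then by \eqref{eq:kernel} this part equals $S_t^{1/2}g_t^0(u,y)+o(1)$. Here $g^0_t=0$ for $\lambda=b$, and Lemma~\ref{lem:local}(i) gives a positive limit for $\lambda=a$.

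If $v<a$, this part equals
\[
S_t^{3/2}e^{Ir}\,\E_{u,y}[\phi_t(Y_{t'});T>t'],\qquad \phi_t(x)=\E_{t',x}\chi(Y_t).
\]
By Lemma~\ref{lem:limit}, $\phi_t$ converges to $\phi(x)=\pr_x(W_M<0)$ uniformly on bounded subsets of $\{|x|>1\}$, and $\phi$ is continuous on $\{|x|\ge1\}$. Also $\phi>0$, because any number of jumps can occur in time $M$.

On the side of type $\lambda$, the functions $h\mapsto(v/\lambda)^h\phi_t(\pm(1+h))$ decay exponentially, uniformly in $t$. For $\lambda=a$ this holds because $v<a$. For $\lambda=b$, an error requires at least $h$ revealers within clock time $M$, which has probability at most $M^{\lceil h\rceil}/\lceil h\rceil!$. So after the tilt \eqref{eq:tilt}, Lemma~\ref{lem:upper} allows us to replace $\phi_t$ by $\phi$, and Lemma~\ref{lem:local}(ii) applies at time $t'$. Recall that $S_{t'}=S_t-M+o(1)$. If $I_\lambda=I$, we obtain a member of $\cC_{3/2}$ with positive lower limit. If $I_\lambda>I$, we obtain a sequence tending to zero.

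Letting $M\to\infty$, we conclude that
\[
\delta(u,y)\le\E_{u,y}\big[e^{I(S_T-S_u)}\delta(T,Y_T);T<\infty\big].
\]
By Lemma~\ref{lem:contract}, $\delta\le\vartheta^nDw$ on neutral states for every $n$. Thus $\delta$ vanishes on neutral states, and hence on all states. Averaging over the finitely many values of $Y_{u_1}$ shows that $S_t^\alpha e^{IS_t}\E\chi(Y_t)$ lies in $\cC_\alpha$. Its lower limit is positive, because cascades of both types have positive probability at time $u_1$. This proves the third and fourth statements of the theorem.

\subsubsection{The Case $\rho\le\rho_0$}

Now $v\le b$, so every cascade ends. We cut the path into cycles at its upcrossings. Call a function $g$ \emph{admissible} if it is bounded and, in case $v=b$, also satisfies $g(y)=O(y^{-3})$ as $y\to+\infty$.

\paragraph{Cycle estimates.}
Start from $(u,y)=(0,0)$, or from any $u$ and $y\in(3,4]$. We claim that $\sigma<\infty$ almost surely and that, for admissible $g$,
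\begin{equation}\label{eq:cycle}
\pr_{u,y}(S_\sigma-S_u\in[j,j+1])\le\frac{C}{(1+j)^{3/2}},\qquad
\E_{u,y}[|g(Y_t)|;\sigma>t]\le\frac{C_g}{(1+S_t-S_u)^{3/2}}.
\end{equation}
Until $Y$ first falls to $3$ or below, $Y-3$ is a walk of type $b$. The corresponding bounds for this first phase are \eqref{eq:end} and the sum of \eqref{eq:alive}. By convolution, it is enough to show that the clock length of the remaining phase has a uniform exponential tail.

Divide that phase into trials. A trial begins at a time $i$ with $Y_i\in[-1,3]$ and ends at the first $t$ with $S_t\ge S_i+M_0$ and $Y_t\ge-1$. For a large constant $M_0$, each trial contains an upcrossing with conditional probability at least $c$. Indeed, it suffices that at most three neutral signals are correct and that no dissent follows. After clock time $M_0$ the value $|Y|$ is bounded, so the length of a trial has a uniform conditional exponential tail, by \eqref{eq:end} with $I_a>0$. The number of trials has a geometric tail, so their total length has an exponential tail. This proves \eqref{eq:cycle}.

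Start $W$ from $3$. Let $F$ be the law of $\sigma_W$, and let $\mu(g)=\E\int_0^{\sigma_W}g(W_r)\,dr$. By \eqref{eq:cycle} and Lemma~\ref{lem:limit}, $F$ is a probability measure on $(0,\infty)$, and admissible functions are $\mu$-integrable.

If a cycle of $W$ contains exactly one stay on the negative side, of length $\ell$, then $v(\sigma_W-2\ell)\in\Z$, because all jumps are integers. Since $\ell$ has a density, $F$ has a nonzero absolutely continuous part. For such laws it is standard \cite[Ch.~3]{Tho} that
\begin{equation}\label{eq:tv}
\|F^{*n}-\delta_x*F^{*n}\|_{\mathrm{TV}}\to0\qquad\text{for every real }x.
\end{equation}

\paragraph{Subsequential limits.}
Put $\alpha=0$ if $v<b$, and $\alpha=1/2$ if $v=b$. Let $o_u$ be the probability that $u$ is an upcrossing. Define
\[
K_t=1+\max_{j\in\Z_+}\,(1+j)^\alpha\!\!\sum_{u\le t:\,S_u\in[j,j+1)}\!\!o_u,\qquad
\nu_t=\frac{S_t^\alpha}{K_t}\sum_{u\le t}o_u\,\delta_{S_t-S_u}.
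\]
The sequence $K_t$ increases to a limit $K_\infty$, which we do not yet know to be finite. The definition gives $\limsup_t\nu_t([x,x+1])\le2$ for every $x$, and, for $M\ge1$,
\begin{equation}\label{eq:far}
\limsup_t\int_{[M,\infty)}(1+x)^{-3/2}\,\nu_t(dx)\le CM^{-1/2}.
\end{equation}
Thus every sequence of times tending to infinity has a subsequence along which $\nu_t$ converges vaguely to a measure $U$ on $[0,\infty)$, whose mass on unit intervals is bounded.

Every upcrossing but the first ends a cycle that began at an earlier upcrossing. Hence, for continuous $\varphi\ge0$ with compact support in $\mathbb R$,
\begin{equation}\label{eq:CD}
\int\varphi\,dU\le\iint\varphi(x-r)\,F(dr)\,U(dx),
\end{equation}
with equality if $\varphi$ vanishes on $(-\infty,0]$. In this passage to the limit, \eqref{eq:cycle} and \eqref{eq:far} control the first upcrossing and the cycles that began more than $M$ clock units ago. Lemma~\ref{lem:limit} handles the other cycles, since $3<Y_u\le3+d_u$ at an upcrossing.

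For $\varphi\geq0$ supported in $(0,\infty)$, the bounded function $\bar\varphi(x)=\int\varphi(z-x)\,U(dz)$ therefore satisfies $\bar\varphi(x)=\int\bar\varphi(x+r)F(dr)$ for $x\ge0$. Iterating and using \eqref{eq:tv} shows that $\bar\varphi$ is constant. So on $(0,\infty)$ the measure $U$ is $c_U$ times Lebesgue measure, for some $c_U\ge0$. Letting $\varphi$ decrease to the indicator of $\{0\}$ in \eqref{eq:CD} gives $U(\{0\})=0$.

Now decompose at the last upcrossing up to time $t$. The same estimates show that, along the subsequence,
\begin{equation}\label{eq:ratio}
\frac{S_t^\alpha}{K_t}\,\E g(Y_t)\longrightarrow c_U\int_0^\infty\E[g(W_r);\sigma_W>r]\,dr=c_U\,\mu(g)
\end{equation}
for each admissible $g$ that is continuous on $\{|y|>1\}$. Here Lemma~\ref{lem:limit} is applied at every $r>0$ that is not an atom of $F$, hence at $U$-almost every $r$.

\paragraph{The occupation measure.}
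Let $n_\lambda(h)$ be the expected number of times per cycle that $W$ drifts through height $h$ on the side of type $\lambda$. Then $\mu$ has density $n_\lambda(h)/v$ on that side. By the law of large numbers, $n_\lambda(h)$ is also the long-run number of such passages per cycle, so we may balance long-run flows.

Each passage through a height $h\ge1$ starts an excursion above $h$ whose law does not depend on $h$. Hence $n_\lambda(h+x)/n_\lambda(h)$ does not depend on $h\ge1$, and so it has the form $e^{-\eta x}$. An excursion above height $1$ ends with exactly one jump from $(1,2)$, which gives $(\lambda/v)\int_0^1e^{-\eta x}dx=1$. Thus $\eta=\eta_\lambda$, and the landing height has the density $\beta_\lambda$ of \eqref{eq:beta}. When $v=b$, we get $n_b\equiv1$ on $[1,\infty)$, since height $2$ is passed once per cycle. In general, divide both functions by $n_b(1)$, and write $A'=n_a(1)$ after this normalization.

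A jump from a height $h\in(0,1)$ leads either back to the same point or to height $1-h$ on the other side. From side $b$, the probability $s$ of switching solves $s=b(b+as)$, and side $a$ is symmetric. The switching rates are therefore $b'=b^3/(1-ab)$ and $a'=a^3/(1-ab)$. They satisfy $a'/b'=\gamma^3$ and $a'-b'=a-b=vk$. Put $\Lambda(x)=a'n_a(1-x)-b'n_b(x)$. Balancing the flows into and out of the heights $(0,h)$ gives, for $h\le1$,
\begin{equation}\label{eq:flow}
n_b(h)=\int_0^h\Big(\beta_b(x)+\frac{\Lambda(x)}v\Big)dx,\qquad
n_a(h)=\int_0^h\Big(A'\beta_a(x)-\frac{\Lambda(1-x)}v\Big)dx .
\end{equation}
It follows that $\Lambda'(x)=k\Lambda(x)-a'A'\beta_a(1-x)-b'\beta_b(x)$, with $\Lambda(0)=a'A'$ and $\Lambda(1)=-b'$. Multiplying by $e^{-kx}$ and integrating, we get
\[
b'\Big(\int_0^1e^{-kx}\beta_b(x)\,dx-e^{-k}\Big)=a'A'\Big(1-\int_0^1e^{-kx}\beta_a(1-x)\,dx\Big).
\]
Since $\rho<1$, we have $b-ae^{-k}>0$. Equivalently $a(1-e^{-k})>vk$, so $k<\eta_a$. Using $\lambda e^{-\eta_\lambda}=\lambda-v\eta_\lambda$, the two brackets equal
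\[
\frac{b-ae^{-k}}{v(\eta_b+k)}\qquad\text{and}\qquad\frac{b-ae^{-k}}{v(\eta_a-k)}.
\]
Hence $A'=A$, as defined in \eqref{eq:const}.

Taking $h=1$ in \eqref{eq:flow} gives $\int_0^1\Lambda=0$, that is, $\int_0^1n_b=\gamma^3\int_0^1n_a$. It also follows that
\[
n_b(h)-n_a(1-h)=\int_0^h\beta_b-A\int_0^{1-h}\beta_a .
\]
Integrating over $h$ yields $\int_0^1n_a=B$. Adding the exponential tails, we find
\begin{equation}\label{eq:masses}
\int_0^\infty n_a=m_a>0,\qquad\int_0^\infty n_b=m_b .
\end{equation}

\paragraph{Normalization.}
We next show that every subsequential limit satisfies
\begin{equation}\label{eq:norm}
c_U=\frac{c_0}{K_\infty},\qquad
c_0=\begin{cases}1/\mu(1),&v<b,\\ \sqrt{2b/\pi},&v=b,\end{cases}
\end{equation}
where $1/\infty=0$. For $v<b$, take $g\equiv1$ in \eqref{eq:ratio}.

For $v=b$ we use an approximate reflection principle. Fix a real even Schwartz function $f$ with integral one whose Fourier transform $\hat f$ is supported in $[-1,1]$. For large $L$, put $f_L(x)=f(x/L)/L$. With independent increments $\xi_i$ of type $b$, define for $u\le t$
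\[
\psi_u(x)=\E f_L\Big(x+\sum_{u<i\le t}\xi_i\Big)
=\frac1{2\pi}\int\hat f(L\omega)\,e^{\mathrm i\omega x}\,\Gamma_u(\omega)\,d\omega,
\]
where $\Gamma_u$ is the characteristic function of the sum. Let $r=S_t-S_u$. The sum has bounded increments, mean $O(1)$ and variance $br+O(1)$. For small $|\omega|$ this gives
\[
\log\Gamma_u(\omega)=-\tfrac12br\omega^2+O(|\omega|+r|\omega|^3).
\]
Therefore $\psi_0(0)\sim(2\pi bS_t)^{-1/2}$ for fixed $L$. Since $\hat f$ is real, only the imaginary part of $e^{\mathrm i\omega x}\Gamma_u(\omega)$ contributes to $\psi_u'(x)$. So for $|x|\le2$,
\begin{equation}\label{eq:deriv}
|\psi_u'(x)|\le C\int_{|\omega|\le1/L}\omega^2(1+r\omega^2)e^{-cr\omega^2}d\omega\le C(L^2+r)^{-3/2},
\end{equation}
with $C$ independent of $L$.

Let $\bar Y_u=(Y_u-3)^+$, and note that $\psi_{u-1}(x)=\E\psi_u(x+\xi_u)$. If $Y_{u-1}\ge4$, then $\psi_u(\bar Y_u)-\psi_{u-1}(\bar Y_{u-1})$ has conditional mean zero. Otherwise, both $\bar Y_u$ and $\bar Y_{u-1}+\xi_u$ lie in $[-1,2]$, and each is at mean distance at most $p_u+d_u$ from $\bar Y_{u-1}$. (Neutral steps do not change $\bar Y$.) Summing over $u$ and using \eqref{eq:deriv},
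\[
|\E f_L(\bar Y_t)-\psi_0(0)|\le C\sum_{u\le t}\frac{(p_u+d_u)\,\pr(Y_{u-1}<4)}{(L^2+S_t-S_u)^{3/2}}.
\]
Decomposing at the last upcrossing and using \eqref{eq:cycle}, we have $\pr(Y_u<4)\le CK_t(1+S_u)^{-1/2}$ for $u\le t$. The sum of $p_u+d_u$ over a unit clock interval is bounded. Hence
\[
|\E f_L(\bar Y_t)-\psi_0(0)|\le CK_t\big(S_t^{-1}+L^{-1}S_t^{-1/2}\big).
\]
Apply \eqref{eq:ratio} to $g_L(y)=f_L((y-3)^+)$. This gives $|c_U\mu(g_L)-(2\pi b)^{-1/2}/K_\infty|\le C/L$. The measure $\mu$ has density $1/b$ on $(3,\infty)$ and finite mass elsewhere, so $\mu(g_L)=1/(2b)+O(1/L)$. Letting $L\to\infty$ proves \eqref{eq:norm}.

Suppose now that $K_\infty=\infty$. At a time when $K_t$ strictly increases, the maximum defining it is attained at $j=\lfloor S_t\rfloor$. Along these times, $\nu_t([0,1])\ge1-o(1)$. Some subsequential limit then has $c_U\ge1$, which contradicts \eqref{eq:norm}. Therefore $K_\infty<\infty$, and \eqref{eq:ratio} and \eqref{eq:norm} give
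\[
S_t^\alpha\,\E\chi(Y_t)\longrightarrow c_0\,\mu(\chi)
\]
along the full sequence. By \eqref{eq:masses}, this limit is $m_a/(m_a+m_b)$ if $v<b$. If $v=b$, it is $\sqrt{2b/\pi}\cdot m_a/b=m_a\sqrt{2/(\pi b)}$. The proof of Theorem~\ref{thm:main} is complete.\qed

\subsection{Additional Proofs}

\subsubsection{Proof of Theorem~\ref{thm:test}}

Let $x_t$ be the $t$th term of the series. Suppose first that $\sum x_t<\infty$. Since $x_t$ is eventually decreasing, $tx_t\to0$. Put
\[
\omega_t=\min\Big\{(tx_t)^{-1/2},\Big(\sum_{i\ge t}x_i\Big)^{-1/2}\Big\}.
\]
Then $\omega_t\to\infty$, $\sum\omega_tx_t<\infty$ and $\omega_tx_t=o(1/t)$. Choose $bp_t=\varepsilon_t-\omega_tx_t$ for large $t$. Assumption \eqref{A} holds, $S_t=\Theta(\log t)$, and $bS_t-\sum_{i\le t}\varepsilon_i$ is bounded. Theorem~\ref{thm:main} gives $\M_t=O(x_t)$, so \eqref{eq:split} yields $\Pe\le\varepsilon_t$ for large $t$.

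Conversely, suppose that $\Pe\le\varepsilon_t$ for large $t$. By \eqref{eq:split}, $p_t=O(1/t)$. If $S_t$ were bounded, all players would be wrong with probability at least $b^2\prod_t(1-ap_t)>0$. So $S_t\to\infty$ and \eqref{A} holds. Define
\[
D_t=\frac Ib\sum_{i\le t}(\varepsilon_i-bp_i).
\]
Since $S_t=O(\log t)$, Theorem~\ref{thm:main} gives $\M_t\ge c_1x_te^{D_t}$ for large $t$ and some $c_1>0$. By \eqref{eq:split}, $D_t-D_{t-1}\ge c_2x_te^{D_t}$ for some $c_2>0$. Consequently,
\[
e^{-D_{t-1}}-e^{-D_t}\ge e^{-D_t}(D_t-D_{t-1})\ge c_2x_t .
\]
The left side telescopes, and so $\sum x_t<\infty$.\qed

\subsubsection{Proof of Theorem~\ref{thm:osc}}

Write $\rho=s\rho_0+(1-s)\rho_1$ with $0<s<1$, and fix a large $\ell$. Let $q_t=\rho_0p_t$ if $S_t\bmod\ell$ lies in $[0,s\ell)$, and let $q_t=(\rho_1p_t)\wedge1$ otherwise. The rounding error in the $n$th period is $O(e^{-n\ell/c})$, which is summable. Hence $\|\cQ_t\|-\rho\|\cP_t\|$ is bounded.

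On the two kinds of blocks, $Y$ has the transitions of the proportional model with $v=b$ and with $v=a$, respectively. Consider the limit process with $v=\lambda\in\{a,b\}$, started in $\cK=\{y:2\le|y|\le4\}$. At time $1$ it is on the side of type $\lambda$, at bounded height, with probability bounded below. Until that cascade ends, its height is the walk $G$ run at speed $v$. By Lemma~\ref{lem:poisson}, for large $r$ it is on this side at time $r$, with $2<|W_r|<4$, with probability at least $c_1r^{-3/2}$.

Lemma~\ref{lem:limit} and the compactness of $\cK$ transfer this bound to all sufficiently late blocks. From any point of $\cK$, the chain ends such a block in $\cK$, in a cascade of type $\lambda$, with probability at least $c_2\ell^{-3/2}$. The constant $c_2>0$ does not depend on $\ell$.

At every time $u\ge2$ we have $\pr(Y_u\in\cK)>0$: take alternating signals followed by two or three correct ones. Each period ends with a block of type $a$. So at the end $t_n$ of the $n$th period,
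\[
\pr(Y_{t_n}<-1)\ge c_\ell\,(c_2^2\ell^{-3})^n
\]
for large $n$ and some $c_\ell>0$. Since $n\sim(c/\ell)\log t_n$, we obtain
\[
\mathsf E(\cP,\cQ)\le\frac c\ell\log\frac{\ell^3}{c_2^2}.
\]
This is less than $\varepsilon$ when $\ell$ is large.\qed

\section{Conclusion and Outlook}

We have determined the asymptotics of the error in the mismatched cascade model on both sides of each threshold and at the thresholds themselves. The correction between the thresholds is precise enough to decide which error profiles of order $1/t$ can be achieved. Some questions remain.
\begin{enumerate}
\item The periodic factor $\Phi$ arises because dissents are counted in integers. We have not decided whether it is constant for $\cP^\star$, and we have no closed form for $\Phi$, $C_1$ or $C_2$.
\item By Theorem~\ref{thm:osc}, the exponent depends on the local behavior of $\cQ$. What is its value when $q_t/p_t$ is a periodic function of the clock?
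\item If $\sum p_t^2=\infty$, the second-order terms of $d_t$ create an unbounded drift at the two thresholds. For which sequences does learning persist there?
\end{enumerate}

\end{document}
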